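\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cone}{\mathcal{H}}
\newcommand{\model}{\mathcal{P}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Cube root lower bounds for the convex correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Correlation, convex regression, minimax lower bound, misspecification.}
\subjclass[2020]{62H20, 62G08, 62C20}

\begin{abstract}
Cao and Bickel attached to a shape restriction a correlation which equals one exactly when $Y$ is a function of $X$ of that shape. They proved that its empirical version converges for monotone functions of one variable, and left the case of convex functions open. We study how accurately the convex correlation can be estimated when $Y$ is bounded, with variance at least a small constant, and $X$ has an unknown density on the unit ball of $\R^d$ which is at most $B \geq 2$ times the uniform density. For $d \leq 4$ the minimax rate is exactly $n^{-1/3}$. For $d \geq 5$ it is $n^{-2/(d+1)}$, up to a logarithmic factor. The upper bounds are achieved by the empirical correlation itself. For $d \geq 2$, no sequence of estimates is $\sqrt{n}$-consistent at every fixed law of the model. Behind the exponent $1/3$ is a sharp inequality: in this model, projection onto convex functions is bounded from $L^\infty$ to $L^3$, and to no $L^p$ with $p > 3$.
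\end{abstract}

\maketitle

\section{Introduction}

Building on Chatterjee's coefficient \cite{Ch}, Cao and Bickel \cite{CB} defined a correlation for any closed convex cone $\cone$ of functions which contains the constants. If $(X,Y)$ has law $P$, and $g(X)$ is the $L^2$ projection of $Y$ onto $\{h(X) : h \in \cone\}$, their correlation is
\begin{equation}\label{eq:def}
C_\cone(P) := \frac{\Var(g(X))}{\Var(Y)} = 1 - \frac{R(P)}{\Var(Y)}, \qquad R(P) := \inf_{h \in \cone} \E (Y - h(X))^2.
\end{equation}
It equals $1$ precisely when $Y = h(X)$ a.s. for some $h \in \cone$. They estimate it by $\hat{C}_{\cone,n} := C_\cone(P_n)$, where $P_n$ is the empirical law of an i.i.d. sample of size $n$. (We set $\hat{C}_{\cone,n} := 0$ if all the $Y_i$ are equal.) Their proof of convergence requires what they call Property P, whose two main parts are as follows.
\begin{enumerate}[label=\Alph*)]
\item \emph{Boundedness.} If $|Y| \leq 1$, then $|g| \leq 1$.
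\item \emph{Glivenko-Cantelli.} The squared errors of the functions $h \in \cone$ with $|h| \leq 1$ obey a uniform law of large numbers.
\end{enumerate}
They verify Property P only for the nondecreasing functions on $\R$. For convexity, they suggest that one might impose a Lipschitz constraint and assume that $\E[Y \mid X]$ lies in the resulting class.

For nondecreasing functions on $\R$, A) and standard bounds for the empirical process indexed by half-lines give an error of order $n^{-1/2}$, uniformly over laws with $|Y| \leq 1$ and $\Var(Y)$ bounded away from zero. We ask how much of this can be carried over to convex functions, with no Lipschitz constraint and no assumption on $\E[Y \mid X]$.

Let $\Omega$ be the closed unit ball of $\R^d$, and let $\lambda$ be the uniform probability measure on $\Omega$. From now on, $\cone$ is the cone of convex functions $\Omega \to (-\infty, \infty]$. Write $x^{(1)}$ for the first coordinate of $x$, and put $v_d := \Var_\lambda(|x^{(1)}|)/8$. Fix $B \geq 2$ and $0 < v \leq v_d$. Our model $\model$ consists of all laws of $(X,Y)$ such that
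\[ |Y| \leq 1, \qquad \Var(Y) \geq v, \qquad \text{the law $\mu$ of $X$ satisfies } \mu \leq B\lambda. \]
We shall establish three things about this model.
\begin{enumerate}
\item No estimate of $C_\cone$ has worst case error of smaller order than $n^{-1/3}$, even for $d = 1$. For $d \geq 2$, essentially the same obstruction occurs at a single fixed law.
\item The estimate $\hat{C}_{\cone,n}$ attains the minimax rate for $d \leq 4$, and attains it up to a logarithmic factor for $d \geq 5$.
\item Property A) fails. In its place one has a bound on $\E|g(X)|^3$, and there is no such bound for any higher moment.
\end{enumerate}

\section{The rate of estimation of $C_\cone$}

Throughout, $A$ and $c$ are positive constants which depend only on $d, B, v$ and may change from line to line. We write $Q\phi$ for $\int \phi \, dQ$. Define the minimax risk
\[ \mathcal{R}_n := \inf_{T_n} \sup_{P \in \model} \E_P |T_n - C_\cone(P)|, \]
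where $T_n$ ranges over all estimates based on $n$ observations.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item For all $d, n \geq 1$ there are $P^0, P^1 \in \model$ with
\[ C_\cone(P^0) = 1, \qquad C_\cone(P^1) \leq 1 - cn^{-1/3}, \]
whose $n$-fold products are within total variation distance $1/8$. In particular, $\mathcal{R}_n \geq c n^{-1/3}$.
\item For $d \geq 6$ and all large $n$, we have $\mathcal{R}_n \geq c\, n^{-2/(d+1)} (\log n)^{2/(d+1) - 2/3}$.
\end{enumerate}
\end{theorem}

Part (a) also limits the power of any test of the extremal hypothesis that $Y$ is a convex function of $X$. The laws in Theorem \ref{thm:lower} change with $n$. With two or more covariates this can be avoided, at an arbitrarily small cost in the rate.

\begin{theorem}\label{thm:fixed}
Let $d \geq 2$, let $\{T_n\}$ be any sequence of estimates, and let $a_n > 0$ tend to $0$. There is $P \in \model$ such that
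\[ \limsup_{n \to \infty} \p_P\big(|T_n - C_\cone(P)| \geq a_n n^{-1/3}\big) \geq 7/16. \]
\end{theorem}

Thus no estimate satisfies a central limit theorem at scale $n^{-1/2}$ throughout $\model$ when $d \geq 2$. To state the upper bound, define for $n \geq 2$
\[ r_n := \begin{cases} n^{-1/3}, & d \leq 4, \\ (\log n / n)^{1/3}, & d = 5, \\ n^{-2/(d+1)}, & d \geq 6. \end{cases} \]

\begin{theorem}\label{thm:upper}
For all $d \geq 1$, $n \geq 2$, $P \in \model$ and $z \geq 1$,
\[ \p_P\big(|\hat{C}_{\cone,n} - C_\cone(P)| > A z^{1/3} r_n\big) \leq e^{-z}. \]
In particular, $\mathcal{R}_n \leq A r_n$.
\end{theorem}

So $\mathcal{R}_n \asymp n^{-1/3}$ for $d \leq 4$. For $d \geq 5$ the two bounds differ by the factor $(\log n)^{2/3 - 2/(d+1)}$, a gap which we do not close.

The lower bounds use densities which vanish on part of $\Omega$, and we do not claim them for densities bounded away from zero. Their source is ignorance of the law of $X$. In each of our examples $Y$ is a known function of $X$, with no noise. By contrast, if $\mu$ is known and $d \leq 4$, then a rate faster than $n^{-1/3}$ is possible; see Proposition \ref{prop:known}.

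\begin{remark}\label{remark:other-work}
\begin{enumerate}
\item We know of no earlier rate, upper or lower, for the convex correlation in a model which allows a nonconvex regression function. Among work which follows \cite{CB} or is close to it, Bickel \cite{Bi} studies local power and measures of functional dependence. Siburg \cite{Si} defines a monotone part of Chatterjee's coefficient, and proves that its empirical version is consistent.
\item Consistency of convex least squares is due to Seijo and Sen \cite{SS} and to Lim and Glynn \cite{LG}; the latter also treat misspecification. The closest results on rates concern estimation of a bounded convex regression function. Han and Wellner \cite{HW} found the squared error rate $n^{-2/(d+1)}$ on smooth domains. Kur, Dagan and Rakhlin \cite{KDR} showed that least squares with a boundedness constraint attains it for $d \geq 4$, up to at most a logarithmic factor. See also \cite{KGGS, RB}. We borrow from \cite{KDR} the idea of passing from convex functions to their level sets. Here the fitted functions are unbounded, and the new ingredient which handles them is Lemma \ref{lemma:shell}. That unconstrained convex fits can be very large near the edge of the data was observed in \cite{BGS}.
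\item Hiding a small mass where it has a large effect is an idea that goes back to Bahadur and Savage \cite{BS}. Both of our variables are bounded, and the large effect is created by the shape restriction. Theorem \ref{thm:lower}(b) uses moment matching for Poisson mixtures, as in Wu and Yang \cite{WY}. Niles-Weed and Rigollet \cite{NR} obtain a lower bound with a similar logarithmic gap for Wasserstein distances. Theorem \ref{thm:fixed} uses the standard randomization for lower bounds at a fixed law \cite[Chapter 3]{GKKW}.
\end{enumerate}
\end{remark}

\section{A substitute for boundedness}

\begin{theorem}\label{thm:moment}
For every $P \in \model$, the projection $g$ satisfies $\E|g(X)|^3 \leq A$. For every $p > 3$, the supremum of $\E|g(X)|^p$ over $\model$ is infinite. If $d \geq 2$, there is a single $P \in \model$ with $\E|g(X)|^p = \infty$ for all $p > 3$.
\end{theorem}

We prove the inequality here, and give the examples in Section \ref{section:fixed}. The two lemmas below will also be applied to empirical laws, so we state them with an error term.

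Let $0 \leq \alpha \leq 1/4$. Call a probability measure $\nu$ on $\Omega$ \emph{$\alpha$-regular} if it is absolutely continuous or finitely supported, and
\begin{equation}\label{eq:regular}
\nu(K \setminus K') \leq 2B \lambda(K \setminus K') + \alpha \quad \text{for all convex } K' \subseteq K \subseteq \Omega.
\end{equation}
The $X$ marginal of any $P \in \model$ is $0$-regular. For convex $K \subseteq \Omega$ and $r > 0$, let $K^r := (K + r\Omega) \cap \Omega$. By Steiner's formula and the monotonicity of mixed volumes,
\begin{equation}\label{eq:steiner}
\lambda(K^r \setminus K) \leq \min\{1, (1+r)^d - 1\} \leq 2^d r.
\end{equation}
Finally, let $M := 16dB$ and $M' := 2M + 2$.

\begin{lemma}\label{lemma:below}
If $\nu$ is $\alpha$-regular, $h \in \cone$ and $\nu h^2 \leq 1$, then $h + M \geq 2$ on $\Omega$.
\end{lemma}

\begin{proof}
Suppose that $h(x_0) = -a < -2$. The homothety with center $x_0$ and ratio $\beta := (a-2)/(a+2)$ maps $\{h \leq 2\}$ into $\{h \leq -2\}$. Hence
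\[ \lambda(-2 < h \leq 2) \leq 1 - \beta^d \leq 4d/(a+2). \]
By Chebyshev's inequality, the same set has $\nu$-measure at least $3/4$. So \eqref{eq:regular} gives $a + 2 \leq 16dB$.
\end{proof}

It follows that the infimum in \eqref{eq:def} is attained for $P \in \model$. Indeed, a minimizing sequence converges in $L^2(\mu)$. By the lemma and scaling, it is bounded below uniformly. The upper limit of an a.e. convergent subsequence is then a minimizer in $\cone$. The infimum is also attained for $P_n$, where the possible vectors of fitted values form a polyhedral cone \cite{SS}.

The next lemma says that the boundaries of the level sets of a projection carry little mass, even when high levels are given large weight and thick boundaries.

\begin{lemma}\label{lemma:shell}
Let $Q$ be a law on $\Omega \times [-1,1]$ whose first marginal $\nu$ is $\alpha$-regular. Let $g$ minimize $Q(y - h(x))^2$ over $h \in \cone$. Put $f := g + M$, $K_t := \{f \leq t\}$, and for $\eps > 0$,
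\[ f_\eps(x) := \inf\{t \geq 1 : x \in K_t^{\eps t}\}. \]
Then $2 \leq \inf f \leq M+1$, the function $f_\eps$ is bounded and convex, and
\begin{equation}\label{eq:shell}
\int_1^\infty t\, \nu(K_t^{\eps t} \setminus K_t)\, dt \leq A(\eps + \alpha).
\end{equation}
\end{lemma}

\begin{proof}
Projection onto a cone does not increase the norm, so $\nu g^2 \leq 1$. Thus $K_{M+1}$ is nonempty, and $f \geq 2$ by Lemma \ref{lemma:below}. The sets $K_t^{\eps t}$ increase with $t$, and equal $\Omega$ once $t \geq \max(M+1, 2/\eps)$. So $f_\eps$ is bounded.

A point $x \in \Omega$ lies in $K_t^{\eps t}$ if and only if there is $x' \in \Omega$ with $f(x') \leq t$ and $|x - x'| \leq \eps t$. These constraints are convex in $(x, x', t)$. Therefore $\{(x,t) : x \in K_t^{\eps t}\}$ is convex, and so is $f_\eps$.

For each $x$ and all $t \neq f_\eps(x)$, we have $x \in K_t^{\eps t} \setminus K_t$ if and only if $f_\eps(x) < t < f(x)$. Hence
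\[ (y + M - f(x))^2 - (y + M - f_\eps(x))^2 = 2\int_1^\infty (t - M - y)\, \ind(x \in K_t^{\eps t} \setminus K_t)\, dt. \]
Since $f_\eps - M \in \cone$, the left side has nonpositive $Q$-integral. As $y \leq 1$, we obtain
\[ \int_1^\infty (t - M - 1)\, \nu(K_t^{\eps t} \setminus K_t)\, dt \leq 0. \]
Now $t \leq 2(t - M - 1) + M' \ind(t \leq M')$ for $t \geq 0$. The left side of \eqref{eq:shell} is thus at most $M' \int_1^{M'} \nu(K_t^{\eps t} \setminus K_t)\, dt$. This is at most $A(\eps + \alpha)$ by \eqref{eq:regular} and \eqref{eq:steiner}.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{thm:moment}]
Apply Lemma \ref{lemma:shell} with $Q = P$ and $\alpha = 0$, and fix $x_0 \in K_{M+1}$. Let $x$ be such that $H := f(x) \in [M', 4/\eps]$, and let $\beta := \eps H/4 \leq 1$. The point $x' := (1-\beta)x + \beta x_0$ satisfies
\[ f(x') \leq (1 - \beta/2)H, \qquad |x - x'| \leq 2\beta = \eps H/2. \]
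Thus $x \in K_t^{\eps t} \setminus K_t$ whenever $(1 - \beta/2)H \leq t < H$. The integral of $t$ over this range is at least $(H/2)(\beta H/2) = \eps H^3/16$. By \eqref{eq:shell},
\[ \E\big[f(X)^3\, \ind(M' \leq f(X) \leq 4/\eps)\big] \leq A. \]
Let $\eps \to 0$, and recall that $f \geq 2$.
\end{proof}

\section{Empirical estimates of $C_\cone$}

To prove Theorem \ref{thm:upper}, we approximate the level set $K_t$ to an accuracy proportional to $t$, and use \eqref{eq:shell} to bound the variance of each successive correction.

\subsection{Approximation of convex sets}

Let $\kappa := \max(d-1, 1)/2$. We use Bronshtein's theorem \cite{Br} in the following two forms; see \cite[Lemma 2.7.8 and Corollary 2.7.9]{VW}. For $0 < r \leq 1$, the nonempty compact convex subsets of $\Omega$ have an $r$-net in Hausdorff distance of size at most $\exp(Ar^{-\kappa})$. They are also covered by at most $\exp(Ar^{-\kappa})$ brackets of $\lambda$-measure at most $r$. For $d = 1$ both statements are elementary.

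Consequently there are families $\net_0 \subseteq \net_1 \subseteq \cdots$ of measurable subsets of $\Omega$, containing $\emptyset$ and $\Omega$, with $\log|\net_i| \leq A2^{i\kappa}$, such that the following hold for $r = 2^{-i}$.
\begin{enumerate}[label=(N\arabic*)]
\item For each convex $K \subseteq \Omega$, there is $F \in \net_i$ with $K^r \subseteq F \subseteq K^{2r}$.
\item For each compact convex $K \subseteq \Omega$, there are $F, F' \in \net_i$ with $F' \subseteq K \subseteq F$ and $\lambda(F \setminus F') \leq r$.
\end{enumerate}
For (N1), take the $3r/2$-neighborhoods of the members of an $r/4$-net.

For $0 < r \leq 1$, choose $i$ with $r \leq 2^{-i} < 2r$. Let $K^{[r]}$ be the first member of $\net_i$, in some fixed order, which satisfies (N1) at scale $2^{-i}$. For $r > 1$, let $K^{[r]} := \Omega$ if $K$ is nonempty, and $K^{[r]} := \emptyset$ otherwise. Then for all $r > 0$,
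\begin{equation}\label{eq:nested}
K^r \subseteq K^{[r]} \subseteq K^{4r}, \qquad K^{[r]} \subseteq K^{[2r]}.
\end{equation}

\begin{lemma}\label{lemma:bernstein}
Let $P \in \model$ and $z \geq 1$, and put $b(r) := z r^{-\kappa}/n$. With probability at least $1 - e^{-z}$, we have
\begin{equation}\label{eq:means}
|(P_n - P)y| + |(P_n - P)y^2| < A\sqrt{z/n},
\end{equation}
and, for all $i \geq 0$ and all $D = F \setminus F'$ with $F, F' \in \net_i$,
\begin{equation}\label{eq:bernstein}
|(P_n - P)\ind_D(x)| + |(P_n - P)y\ind_D(x)| < A\Big(\sqrt{\mu(D)\, b(2^{-i})} + b(2^{-i})\Big).
\end{equation}
On this event, \eqref{eq:bernstein} also holds, with a larger constant, when $\mu$ is replaced on the right by the empirical law $\mu_n$ of the $X_i$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, \eqref{eq:means} fails with probability at most $e^{-z}/2$. By Bernstein's inequality, each term on the left of \eqref{eq:bernstein} exceeds $\sqrt{2\mu(D)s/n} + s/n$ with probability at most $2e^{-s}$. Take $s$ to be a large multiple of $z2^{i\kappa}$. The sum of these probabilities over $F, F'$ and $i$ is then at most $e^{-z}/2$. For the last claim, \eqref{eq:bernstein} implies $\mu(D) \leq 2\mu_n(D) + Ab(2^{-i})$.
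\end{proof}

\subsection{Comparison of $R(P_n)$ to $R(P)$}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eps := z^{1/3} r_n$. Both correlations lie in $[0,1]$, so we may assume that $\eps$ is less than a small constant. We work on the event of Lemma \ref{lemma:bernstein}. For $0 < a \leq 1$, define
\[ G(a) := \int_1^{1/a} t\, b(at)\, dt = \frac{z}{na^2} \int_a^1 s^{1-\kappa}\, ds. \]
The last integral is $O(1)$ if $d \leq 4$, equals $\log(1/a)$ if $d = 5$, and is $O(a^{2-\kappa})$ if $d \geq 6$. In each case it is at most $Anr_n^3$ for $a \geq r_n$. With $\eps_j := 2^j \eps$, we therefore have
\begin{equation}\label{eq:G}
G(\eps_j) \leq A 4^{-j} \eps \quad \text{whenever } \eps_j \leq 1.
\end{equation}
Note also that $b(\eps) \leq AG(\eps) \leq A\eps$ and $\sqrt{z/n} \leq A\eps$.

We first check that $\mu_n$ is $A\eps$-regular. Let $K' \subseteq K$ be compact and convex, and take $i$ with $\eps \leq 2^{-i} < 2\eps$. By (N2), $K \setminus K'$ lies in a difference $D$ of two members of $\net_i$ with $\lambda(D) \leq \lambda(K \setminus K') + 4\eps$. By \eqref{eq:bernstein},
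\[ \mu_n(K \setminus K') \leq 2\mu(D) + Ab(\eps) \leq 2B\lambda(K \setminus K') + A\eps. \]
General convex sets are handled by approximating them from inside by compact convex sets which contain the same sample points.

Now let $(Q, Q')$ be either $(P, P_n)$ or $(P_n, P)$, with first marginals $\nu, \nu'$. We shall show that
\begin{equation}\label{eq:goal}
R(Q') \leq R(Q) + A\eps.
\end{equation}
Let $f$ and $K_t$ be given by Lemma \ref{lemma:shell} for the law $Q$. For $j \geq 0$ and $t \geq 1$, let
\[ F_t^j := K_t^{[\eps_j t]}, \qquad D_t^j := F_t^{j+1} \setminus F_t^j. \]
These sets are piecewise constant in $t$, because $K_t$ increases with $t$. The set $D_t^j$ is empty for $t > 1/\eps_j$, and by \eqref{eq:nested} it lies in $K_t^{8\eps_j t} \setminus K_t$. So \eqref{eq:shell} gives
\begin{equation}\label{eq:link-mass}
\int_1^\infty t\, \nu(D_t^j)\, dt \leq A\eps_j.
\end{equation}

For any $a \geq 1$ we have the identity
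\begin{equation}\label{eq:layer}
(y + M - a)^2 = (y + M - 1)^2 + 2\int_1^\infty (t - M - y)\, \ind(a > t)\, dt.
\end{equation}
Accordingly, define the approximate losses
\[ \ell_j(x,y) := (y + M - 1)^2 + 2\int_1^\infty (t - M - y)\, \ind(x \notin F_t^j)\, dt, \]
so that
\begin{equation}\label{eq:link}
\ell_j - \ell_{j+1} = 2\int_1^\infty (t - M - y)\, \ind(x \in D_t^j)\, dt.
\end{equation}
Let $J$ be the first index with $\eps_J > 1$. For $j < J$, Lemma \ref{lemma:bernstein}, Cauchy-Schwarz, \eqref{eq:link-mass} and \eqref{eq:G} yield
\begin{align*}
|(Q' - Q)(\ell_j - \ell_{j+1})| &\leq A\int_1^{1/\eps_j} t\Big(\sqrt{\nu(D_t^j)\, b(\eps_j t)} + b(\eps_j t)\Big)\, dt \\
&\leq A\Big(\sqrt{\eps_j G(\eps_j)} + G(\eps_j)\Big) \leq A2^{-j/2}\eps.
\end{align*}
The set $F_t^J$ is empty for $t < \inf f$ and equals $\Omega$ for $t > \inf f$. Hence $\ell_J = (y + M - \inf f)^2$, and $|(Q' - Q)\ell_J| \leq A\sqrt{z/n}$ by \eqref{eq:means}. Summing over $j$, we obtain
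\begin{equation}\label{eq:chain}
|(Q' - Q)\ell_0| \leq A\eps.
\end{equation}

The function $\ell_0$ need not be the loss of a convex function, so we compare it with two losses which are. Since $K_t \subseteq F_t^0 \subseteq K_t^{4\eps t}$, we have by \eqref{eq:layer} and \eqref{eq:shell} that
\begin{equation}\label{eq:end1}
Q\ell_0 \leq Q(y + M - f)^2 + A\eps = R(Q) + A\eps.
\end{equation}
Since $F_t^0 \subseteq K_t^{4\eps t} \subseteq F_t^2$ and $f_{4\eps}$ is convex,
\begin{equation}\label{eq:end2}
R(Q') \leq Q'(y + M - f_{4\eps})^2 \leq Q'\ell_0 + A\int_1^\infty t\big(\nu'(D_t^0) + \nu'(D_t^1)\big)\, dt.
\end{equation}
By Lemma \ref{lemma:bernstein}, $\nu'(D_t^j) \leq 2\nu(D_t^j) + Ab(\eps_j t)$ for $t \leq 1/\eps_j$. So the last integral is at most $A\eps$, by \eqref{eq:link-mass} and \eqref{eq:G}. Combining \eqref{eq:chain}--\eqref{eq:end2} proves \eqref{eq:goal}.

Using \eqref{eq:goal} in both orders gives $|R(P_n) - R(P)| \leq A\eps$. Let $V$ and $V_n$ be the true and empirical variances of $Y$. Then $R(P_n) = (1 - \hat{C}_{\cone,n})V_n$, and so by \eqref{eq:means},
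\[ V|\hat{C}_{\cone,n} - C_\cone(P)| \leq |V_n - V| + |R(P_n) - R(P)| \leq A\eps. \]
Since $V \geq v$, this is the probability bound. Integrating over $z$ gives the bound on $\mathcal{R}_n$.
\end{proof}

\subsection{The case of known $\mu$}

\begin{prop}\label{prop:known}
Let $\bar{r}_n$ be $n^{-1/2}$ for $d \leq 2$, $n^{-1/2}\log n$ for $d = 3$, and $n^{-2/(d+1)}$ for $d \geq 4$. For each probability measure $\mu \leq B\lambda$ and each $n \geq 2$, there is an estimate $T_n$ such that $\E_P|T_n - C_\cone(P)| \leq A\bar{r}_n$ for all $P \in \model$ with first marginal $\mu$.
\end{prop}

\begin{proof}
Let $\eps := \bar{r}_n$. Say that a law $\tilde{P} \in \model$ with first marginal $\mu$ is $z$-compatible if \eqref{eq:means} and \eqref{eq:bernstein} hold with $\tilde{P}$ in place of $P$, for all $i$ with $2^{-i} \geq \eps$. Let $\hat{z}$ be the least positive integer for which a compatible law exists. Let $T_n$ be the supremum of $C_\cone$ over the $\hat{z}$-compatible laws. It is measurable, since compatibility is an open condition on finitely many sample means.

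For an integer $z \geq 1$, the true law $P$ is $z$-compatible with probability at least $1 - e^{-z}$. In that case $\hat{z} \leq z$. For every $\hat{z}$-compatible $\tilde{P}$ and every $D$ as in \eqref{eq:bernstein} with $2^{-i} \geq \eps$, we then have
\[ |(\tilde{P} - P)y\ind_D| \leq A\sqrt{\mu(D)\, b(2^{-i})}. \]
Here we used that the left side is also at most $2\mu(D)$.

Repeat the proof of \eqref{eq:goal} with $\{Q, Q'\} = \{P, \tilde{P}\}$. As $\nu = \nu' = \mu$, the errors in \eqref{eq:end1} and \eqref{eq:end2} are at most $A\eps$ directly by \eqref{eq:shell}. For the same reason, the term $t - M$ in \eqref{eq:link} contributes nothing to $(Q' - Q)(\ell_j - \ell_{j+1})$. By Cauchy-Schwarz and \eqref{eq:link-mass},
\[ |(Q' - Q)(\ell_j - \ell_{j+1})| \leq A\bigg(\eps_j \int_1^\infty \frac{b(\eps_j t)}{t}\, dt\bigg)^{1/2} \leq A\sqrt{z\eps_j^{1-\kappa}/n}. \]
The sum over $j < J$ is at most $A\sqrt{z}\,\bar{r}_n$. The term $\ell_J$ and the variance are handled by \eqref{eq:means}, as before. Thus $|T_n - C_\cone(P)| \leq A\sqrt{z}\,\bar{r}_n$ with probability at least $1 - e^{-z}$, which suffices.
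\end{proof}

\section{Lower bounds}

A convex function which rises by $1$ across a layer of width $\delta$ must reach a height of order $1/\delta$ at unit distance beyond the layer. This costs nothing if $X$ never goes there. If $X$ goes there with probability $\delta^3$, the cost in squared error is of order $\delta$, which is comparable to what the rise gained. A sample of size much less than $\delta^{-3}$ cannot tell these cases apart. All of our lower bounds are built from an exact version of this example.

\subsection{A one dimensional example}

For $\tau \geq 2$, let $\eta := 4/(14\tau^3 - 15\tau^2)$, so that
\begin{equation}\label{eq:eta}
\tau^{-3}/4 \leq \eta \leq \tau^{-3}.
\end{equation}
For $\theta \geq 0$, let $\gamma_\theta$ be the measure on $\R$ with density $1$ on $(0,1)$, density $\theta\eta$ on $(\tau/2, \tau)$, and no other mass. Let $m(s) := (2s - 1)_+ \ind(s < 1)$.

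\begin{lemma}\label{lemma:one-dim}
There is $\sigma \in [2/5, 1/2]$ such that $\phi(s) = \sigma s$ minimizes $\int (m - \phi)^2\, d\gamma_1$ over all convex $\phi : (0,\tau) \to (-\infty, \infty]$. The minimum value $\Delta(\tau)$ is at least $1/16$.
\end{lemma}

\begin{proof}
The integrals of $m$, $sm$ and $m^2$ with respect to $\gamma_1$ are $1/4$, $5/24$ and $1/6$. Those of $s$ and $s^2$ are $1/2 + \beta_1$ and $1/3 + \beta_2$, where
\[ \beta_1 := 3\eta\tau^2/8 \leq 3/26, \qquad \beta_2 := 7\eta\tau^3/24. \]
The choice of $\eta$ gives $6\beta_2 - 5\beta_1 = 1/2$, that is, $1/3 + \beta_2 = \frac{5}{6}(1/2 + \beta_1)$. Let $\sigma := 1/(2 + 4\beta_1)$. Then $\psi(s) := m(s) - \sigma s$ is orthogonal in $L^2(\gamma_1)$ to all affine functions.

With $s_0 := 1/(2 - \sigma)$, the function $\psi$ is negative on $(0, s_0)$, positive on $(s_0, 1)$, and negative on $(\tau/2, \tau)$. We now use the cut argument of \cite{KN}. A convex $\phi \in L^2(\gamma_1)$ is finite on $(0,\tau)$. If $\phi_0$ is the affine function which agrees with $\phi$ at $s_0$ and $1$, then $\psi(\phi - \phi_0) \leq 0$ a.e. So $\int \psi\phi\, d\gamma_1 \leq 0$, and
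\[ \int (m - \phi)^2\, d\gamma_1 \geq \int \psi^2\, d\gamma_1 + 2\int \psi(\sigma s - \phi)\, d\gamma_1 \geq \int \psi^2\, d\gamma_1. \]
Finally, $\int \psi^2\, d\gamma_1 = \int \psi m\, d\gamma_1 = 1/6 - 5\sigma/24 \geq 1/16$.
\end{proof}

\subsection{A model generated by caps}

The cap with unit direction $u$ and depth $\rho \leq 1/4$ is $\{x \in \Omega : \langle x, u\rangle > 1 - \rho\}$. It lies within distance $\sqrt{2\rho}$ of $u$. It contains the cylinder
\[ \big\{x : 0 < \langle x, u\rangle - 1 + \rho < \rho/2, \ |x - \langle x, u\rangle u| < \sqrt{\rho}/2\big\}, \]
whose $\lambda$-measure is a constant times $\rho^{(d+1)/2}$.

Take finitely or countably many disjoint caps inside $\{x^{(1)} > 0\}$. Let the $k$th have direction $u_k$, depth $\rho_k$ and cylinder $Z_k$. Choose numbers $\tau_k \geq 2$, with corresponding $\eta_k$ and $\sigma_k$, and define
\[ s_k(x) := 2\tau_k(\langle x, u_k\rangle - 1 + \rho_k)/\rho_k, \qquad w_k := \lambda(Z_k), \qquad \delta_k := w_k/\tau_k. \]
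The affine function $s_k$ runs over $(0, \tau_k)$ on $Z_k$, and is nonpositive on $\Omega$ outside the $k$th cap. We call $Z_k \cap \{s_k > \tau_k/2\}$ the \emph{far end} of $Z_k$.

Given $\theta = (\theta_k)$ with $0 \leq \theta_k \leq \tau_k^3$, let $\mu_\theta$ be the measure whose density with respect to $\lambda$ is $1$ outside the caps, $1$ on each $Z_k \cap \{s_k < 1\}$, $\theta_k\eta_k$ on the far end of $Z_k$, and $0$ elsewhere. Its total mass lies in $[1/2, 1]$. Let $P^\theta$ be the law under which $X$ is drawn from the normalization of $\mu_\theta$, and $Y = y(X)$, where
\[ y(x) := \frac{1}{2}\Big(x^{(1)} + \sum_k m(s_k(x))\Big). \]

\begin{lemma}\label{lemma:caps}
\begin{enumerate}[label=(\roman*)]
\item We have $P^\theta \in \model$, and
\[ \frac{1}{64}\sum_{k : \theta_k \geq 1} \delta_k \leq 1 - C_\cone(P^\theta) \leq \frac{1}{24v_d}\sum_{k : \theta_k > 0} \delta_k. \]
\item If $\theta$ has entries in $\{0,1\}$, the projection under $P^\theta$ is
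\[ g(x) = \frac{1}{2}\Big(x^{(1)} + \sum_{k : \theta_k = 0} (2s_k(x) - 1)_+ + \sum_{k : \theta_k = 1} \sigma_k s_k(x)_+\Big). \]
\item If $\theta, \theta'$ have entries in $\{0,1\}$ and differ only in the $k$th, then $\TV(P^\theta, P^{\theta'}) \leq \tau_k^{-3}$. If also $\tau_k \geq 23$, then $|C_\cone(P^\theta) - C_\cone(P^{\theta'})| \geq \delta_k/128$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_\theta := \inf_{h \in \cone} \int (y - h)^2\, d\mu_\theta$ and $V_\theta := \inf_{a \in \R} \int (y - a)^2\, d\mu_\theta$, so that $1 - C_\cone(P^\theta) = R_\theta/V_\theta$. The caps are disjoint, so $|y| \leq 1$ and $V_\theta \leq 1$. Integrating only over $\{x^{(1)} < 0\}$ shows that $\Var(Y) \geq V_\theta \geq v_d$. The density of $X$ with respect to $\lambda$ is at most $2$. Thus $P^\theta \in \model$.

On $Z_k$, the measure $\mu_\theta$ is $\delta_k$ times the product of $\gamma_{\theta_k}$, in the variable $s_k$, and the uniform law on the cross section. If $h \in \cone$, then $2h - x^{(1)}$ is convex on every segment parallel to $u_k$. Lemma \ref{lemma:one-dim} and Fubini's theorem give
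\begin{equation}\label{eq:R-lower}
R_\theta \geq \frac{1}{4}\sum_{k : \theta_k \geq 1} \delta_k \Delta(\tau_k).
\end{equation}
On the other hand, consider the convex function $\frac{1}{2}(x^{(1)} + \sum_{k : \theta_k = 0} (2s_k - 1)_+)$. It equals $y$ $\mu_\theta$-a.e., except in the caps with $\theta_k > 0$, where its squared error is $\delta_k/24$. This proves (i). The function in (ii) is convex, and its squared error is exactly the right side of \eqref{eq:R-lower}. This proves (ii), and shows that \eqref{eq:R-lower} is an equality for such $\theta$.

For (iii), say $\theta_k = 0$ and $\theta_k' = 1$. Then $\mu_{\theta'}$ is obtained from $\mu_\theta$ by adding mass $\eta_k w_k/2$. The total variation bound follows from \eqref{eq:eta}. Also $R_{\theta'} - R_\theta \geq \delta_k/64$ and $0 \leq V_{\theta'} - V_\theta \leq 4\delta_k/\tau_k^2$. Since $R_\theta \leq V_\theta$ and $V_{\theta'} \leq 1$, we have for $\tau_k \geq 23$ that
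\[ \frac{R_{\theta'}}{V_{\theta'}} - \frac{R_\theta}{V_\theta} \geq \frac{(R_{\theta'} - R_\theta) - (V_{\theta'} - V_\theta)}{V_{\theta'}} \geq \frac{\delta_k}{128}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Use one cap, of depth $1/4$ in the first coordinate direction, with $\tau = 2n^{1/3}$ and $\theta \in \{0,1\}$. By Lemma \ref{lemma:caps}, $C_\cone(P^0) = 1$ and $C_\cone(P^1) \leq 1 - cn^{-1/3}$, and the $n$-fold products are within total variation distance $n\tau^{-3} = 1/8$. For any estimate, the probabilities under $P^0$ and $P^1$ of an error of at least $cn^{-1/3}/2$ therefore sum to at least $7/8$.
\end{proof}

\subsection{Behavior at a fixed law}\label{section:fixed}

When $d \geq 2$, the half ball $\{x^{(1)} > 0\}$ contains an infinite sequence of disjoint caps. We fix one such sequence.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Choose $n_1 < n_2 < \cdots$ so that $a_{n_k} \leq w_k/512$ and $\tau_k := 2n_k^{1/3} \geq 23$. For $\theta \in \{0,1\}^{\mathbb{N}}$, let
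\[ p_k(\theta) := \p_{P^\theta}\big(|T_{n_k} - C_\cone(P^\theta)| \geq a_{n_k} n_k^{-1/3}\big). \]
This is measurable in $\theta$, since $P^\theta$ is continuous in total variation and $R_\theta/V_\theta$ is continuous.

Suppose $\theta$ and $\theta'$ differ only in the $k$th entry. By Lemma \ref{lemma:caps}(iii), their correlations differ by at least $w_k n_k^{-1/3}/256 \geq 2a_{n_k} n_k^{-1/3}$, while the $n_k$-fold products are within total variation distance $1/8$. Hence $p_k(\theta) + p_k(\theta') \geq 7/8$.

Now let the entries of $\theta$ be independent fair coins. Then $\E p_k(\theta) \geq 7/16$ for every $k$. By Fatou's lemma applied to $1 - p_k$, we get $\E \limsup_k p_k(\theta) \geq 7/16$. So some $P^\theta$ has the required property.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:moment}]
Take all $\theta_k = 1$ and all $\tau_k \geq 10$. By Lemma \ref{lemma:caps}(ii), $g \geq \tau_k/20$ on the far end of $Z_k$. By \eqref{eq:eta}, this set has probability at least $w_k\tau_k^{-3}/8$. Hence
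\[ \E|g(X)|^p \geq \frac{1}{8 \cdot 20^p}\sum_k w_k \tau_k^{p-3}. \]
With one cap and $\tau \to \infty$, this is unbounded for $p > 3$, in every dimension. For $d \geq 2$, use infinitely many caps and $\tau_k := 10w_k^{-k}$. The sum is then infinite for every $p > 3$.
\end{proof}

\subsection{Higher dimensions}

For $d \geq 6$ it is better to use many small caps. The sample will now visit some of the far ends, so we randomize their masses in order to make the visits uninformative. The priors below are a form of the dual polynomial for the OR function; see \v{S}palek \cite{Sp} and Bun and Thaler \cite{BT}.

\begin{lemma}\label{lemma:priors}
For $L \geq 2$ and any integer $q \geq 1$, there are probability measures $\pi_0, \pi_1$ on $[0, Lq^2]$ with the same first $q$ moments, such that $\pi_0(\{0\}) \geq 1 - 7/L$ and $\pi_1([1, \infty)) = 1$.
\end{lemma}

\begin{proof}
Consider the $q + 2$ nodes $0, 1, L, 4L, \ldots, q^2L$, with weights $\omega_a := \prod_{a' \neq a} (a - a')^{-1}$. By Lagrange interpolation, $\sum_a \omega_a a^i = 0$ for $0 \leq i \leq q$. Let $\pi_0$ be proportional to $|\omega_a|$ on the nodes where $\omega_a$ has the sign of $\omega_0$, and let $\pi_1$ be proportional to $|\omega_a|$ on the others. The two normalizing constants agree, so the moments match. Also $\pi_1$ does not charge $0$, and since the signs alternate, $\pi_0$ does not charge $1$. Finally,
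\[ \frac{|\omega_{Lj^2}|}{|\omega_0|} = \frac{1}{Lj^2 - 1}\prod_{\substack{1 \leq i \leq q \\ i \neq j}} \frac{i^2}{|i^2 - j^2|} = \frac{2}{Lj^2 - 1} \cdot \frac{(q!)^2}{(q-j)!\,(q+j)!} \leq \frac{4}{Lj^2}. \]
The sum of the right side over $j$ is at most $7/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $q := \lceil 2\log n\rceil$ and $L := 400/v_d$. Choose $\rho$ so that a cap of depth $\rho$ has a cylinder of measure $w := q/(40n)$. Then $\rho \asymp (\log n/n)^{2/(d+1)}$. For large $n$, a packing of the sphere gives $N \geq c\rho^{-(d-1)/2}$ disjoint caps of this depth in $\{x^{(1)} > 0\}$. Note that $N \leq 1/w \leq 40n$. Use $\tau := (Lq^2)^{1/3}$ in every cap, and put
\[ S := \sum_k \delta_k = Nw/\tau \geq c\rho\, q^{-2/3}. \]
It suffices to show that $\mathcal{R}_n \geq cS$.

Under hypothesis $i \in \{0,1\}$, let the $\theta_k$ be i.i.d. from $\pi_i$. By Lemma \ref{lemma:caps}(i), under hypothesis $1$ we always have $1 - C_\cone(P^\theta) \geq S/64$. Under hypothesis $0$, the mean of $1 - C_\cone(P^\theta)$ is at most $7S/(24v_dL) \leq S/1280$. So in that case $1 - C_\cone(P^\theta) \leq S/128$ with probability at least $9/10$.

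Suppose we observe a Poisson process with intensity $4n\mu_\theta$. The counts in the far ends are sufficient for $\theta$. Given $\theta$, they are independent Poisson variables with means $\xi_k := 2nw\eta\theta_k \leq q/20$. The first $q$ moments of $\xi_k$ agree under the two hypotheses. Expanding $e^{-\xi}\xi^j/j!$ in powers of $\xi$, the $L^1$ distance between the two laws of one count is at most
\[ \sum_{i + j > q} \frac{(q/20)^{i+j}}{i!\, j!} = \sum_{l > q} \frac{(q/10)^l}{l!} \leq \sum_{l > q} (e/10)^l \leq e^{-q}. \]
The two laws of the whole process are thus within total variation distance $Ne^{-q} = o(1)$.

The process has at least $n$ points with probability $1 - o(1)$, uniformly in $\theta$. On this event, choosing $n$ of them at random and applying $y(\cdot)$ gives an i.i.d. sample from $P^\theta$. Given an estimate $T_n$, decide in favor of hypothesis $1$ when $1 - T_n > 3S/256$. The two error probabilities of this test sum to at least $1 - o(1)$. They also sum to at most
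\[ 1/10 + o(1) + 2\sup_{P \in \model} \p_P\big(|T_n - C_\cone(P)| \geq S/256\big). \]
So the supremum is at least $2/5$ for large $n$, and $\mathcal{R}_n \geq S/640$.
\end{proof}

\begin{remark}
For $d \geq 6$, the rate $r_n$ in Theorem \ref{thm:upper} is exact for $\hat{C}_{\cone,n}$, already under independence. Let $X \sim \lambda$, and let $Y$ be an independent random sign, so that $C_\cone = 0$. There are at least $cn^{(d-1)/(d+1)}$ disjoint caps of measure $1/n$. Let $W$ be the number of them which contain exactly one sample point, with label $1$. Each cap does so with probability at least $1/(2e)$. A sum of positive parts of affine functions equals $1$ at these $W$ points and $0$ at the other sample points. Hence $\hat{C}_{\cone,n} \geq W/n - (P_n y)^2$, and $\E\hat{C}_{\cone,n} \geq cn^{-2/(d+1)} - 1/n$. Any improvement of the upper bound on $\mathcal{R}_n$ for $d \geq 6$ must therefore use a different estimate.
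\end{remark}

\end{document}
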